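\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cX}{\mathcal X}
\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}

\title{The Subspace-Constrained Tyler's Estimator in Every Codimension\\
and its Minimax Accuracy under Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We strengthen the recovery theorem of Yu, Zhang and Lerman for the
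subspace-constrained Tyler's estimator (STE) in two ways. First, we weaken its
initialization condition by leaving a fraction of the outliers out of the alignment
statistic. This gives a basin of exact recovery that does not shrink with the sample
size, for any outlier distribution and any codimension. The earlier conditions fail
for large samples in codimensions one and two, already for Gaussian outliers. Second,
we determine the accuracy of STE in a noisy haystack model. Suppose that the inliers
carry Gaussian noise of level $\sigma$, that $m$ of the $N$ points are replaced by an
adversary, and that every point is moved by a relative amount $\eps$. In fixed
dimension, suitably initialized STE has limiting error
$O(\eps+\sigma^2+\sigma/\sqrt N+\sigma m/N)$, at every dimension-scaled
signal-to-noise ratio above its shrinkage parameter. The previous bound was of first
order in the noise. No estimator can improve any of the four terms, even if the random
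outliers are removed.
\end{abstract}

\section{Introduction}

Many datasets consist of inliers near a low-dimensional subspace mixed with outliers
that say nothing about it. Robust subspace recovery (RSR) seeks this subspace; see
\cite{LM} for a survey. With $n_1$ inliers on a $d$-subspace of $\R^D$ and $n_0$
outliers, its difficulty is measured by the dimension-scaled signal-to-noise ratio
(DS-SNR)
\[
 \delta=\frac{n_1/d}{n_0/(D-d)} .
\]
Hardt and Moitra \cite{HM} proved that RSR is Small Set Expansion hard for $\delta<1$.
Tyler's M-estimator (TME) \cite{Tyler} solves it for $\delta>1$ in general position
\cite{Zhang}, and for $\delta\ge1$ under a stability condition \cite{LZ26}. For
noiseless inliers, a reweighted least squares method converges globally under
conditions of a different kind \cite{LLMZ}.

Yu, Zhang and Lerman \cite{YZL} introduced STE, which has a shrinkage parameter
$0<\gamma<1$. Their main theorem gives exact recovery for $\delta>\gamma$ from a good
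initialization. The strongest version we know is due to Lerman and Zhang \cite{LZ}.
They make the constants explicit and bound the asymptotic convergence factor by
$\gamma/\delta$. For inliers with bounded relative noise, they prove an error
proportional to the noise level within an explicit number of iterations.

This theory leaves two questions. The first concerns its alignment statistic, which
sums inverse squared distances from the outliers to the subspace. In codimension one
or two the statistic diverges with the sample size, even for Gaussian outliers, and the
guaranteed basin shrinks to a point. The probabilistic theorem of \cite{YZL}
accordingly assumes $d<(1-\mu)D-2$ for some $\mu>0$. Yet fundamental matrix
estimation, the motivating application of STE, has $D=9$ and $d=8$. The second question
concerns accuracy. An error proportional to the noise is unavoidable for adversarial
noise. For random noise one would like the error to decrease with the sample size, but
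anisotropic outliers pull the estimate in a fixed direction and might prevent this.

We answer both questions. Theorem~\ref{thm:generic} proves exact recovery under a
weaker condition than those of \cite[Theorem~1]{YZL} and \cite[Theorem~3.1]{LZ}, and
yields a basin of fixed size in every codimension. Theorem~\ref{thm:noise} shows that
the pull of the outliers is of second order in the noise, so the first-order error
decays at the parametric rate. Theorem~\ref{thm:lower} is a matching lower bound for
all estimators. Theorem~\ref{thm:tme} justifies initialization by TME for all $d<D$,
with or without noise.

We recall the algorithm in \S\ref{sec:ste}, state the results in \S\ref{sec:theory}
and discuss what remains open in \S\ref{sec:concl}. All proofs are in the
supplementary material that follows the references.

\section{The STE Algorithm}\label{sec:ste}

\subsection{Notation}
The dataset $\cX$ is a multiset of $N$ nonzero points of $\R^D$. The underlying
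$d$-subspace is $L_*$, where $1\le d<D$, and $p=D-d$. For a subspace $L$, $P_L$ is the
orthogonal projector and the columns of $U_L$ form an orthonormal basis. We abbreviate
$P=P_{L_*}$ and $P^\perp=I-P$. Block indices $1$ and $2$ refer to $L_*$ and
$L_*^\perp$. The largest principal angle is $\angle(L,L')$, so that
$\sin\angle(L,L')=\|P_L-P_{L'}\|$. Eigenvalues are listed as
$\lambda_1\ge\lambda_2\ge\cdots$, and $\bar\lambda(Z)$ is the mean of the $p$ smallest
eigenvalues of $Z$. We write $|x|$ for the Euclidean norm and $\|\cdot\|$ for the
spectral norm.

\subsection{Tyler's Estimator}\label{sec:tme}
A TME solution for a probability measure $Q$ on $\R^q\setminus\{0\}$ is a matrix
$\Sigma\succ0$ with
\[
 \Sigma=q\int\frac{xx^\top}{x^\top\Sigma^{-1}x}\,dQ(x).
\]
Call $Q$ \emph{stable} if $Q(V)<\dim(V)/q$ for every proper nonzero subspace $V$. We
use three known facts \cite{Tyler,KT,DPS}. A stable measure has a unique TME solution
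of trace one. For a stable empirical measure, the trace-normalized fixed-point
iteration converges to this solution from every positive definite start. The stable
measures form a weakly open set, on which the solution is weakly continuous.

\subsection{Formulation of STE}
The subspaces produced by STE do not depend on the scale of its iterates
$\Sigma^{(k)}\succ0$. We scale them so that $\lambda_D(\Sigma^{(k)})=1$ and put
$W_k=(\Sigma^{(k)})^{-1}$. One step computes an eigendecomposition
\begin{equation}\label{eq:Z}
 Z=\sum_{x\in\cX}\frac{xx^\top}{x^\top W_kx}=U\Lambda U^\top+V\Theta V^\top ,
\end{equation}
where $\Lambda$ holds the $d$ largest eigenvalues, and sets
\begin{equation}\label{eq:update}
 \beta=\gamma\bar\lambda(Z),\qquad
 \Sigma^{(k+1)}=\beta^{-1}U\Lambda U^\top+VV^\top,\qquad L^{(k+1)}=\im(U).
\end{equation}
Up to scale this is Algorithm~1 of \cite{YZL}. It is well defined if $\cX$ lies in no
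$d$-subspace, and it is unchanged if $Z$ is multiplied by a positive number. For
$k\ge1$, the matrix $W_k$ equals the identity on $(L^{(k)})^\perp$ and has eigenvalues
at most $\gamma$ on $L^{(k)}$. It therefore belongs to
\[
 \cW=\{W:\ 0\prec W\preceq I,\ \rank(I-W)\le d\},
\]
and
\begin{equation}\label{eq:angle}
 \sin^2\angle(L^{(k)},L_*)\le\|(W_k)_{11}\|.
\end{equation}

\subsection{An Energy for STE}
Let $D_\gamma=d+p/\gamma$. For $W\in\cW$ define
\[
 \cE(W)=\frac1N\sum_{x\in\cX}\log\frac{x^\top Wx}{|x|^2}-\frac{\log\det W}{D_\gamma},
 \qquad
 J(W)=\frac1N\sum_{x\in\cX}\frac{W^{1/2}xx^\top W^{1/2}}{x^\top Wx}.
\]

\begin{lemma}\label{lem:descent}
If $W_j\in\cW$, then $\cE(W_k)$ is nonincreasing for $k\ge j$. If a subsequence of
$(W_k,L^{(k)})$ converges to $(W,L)$ with $W\succ0$, then $J(W)P_L=P_L/D_\gamma$.
\end{lemma}

The lemma adapts to $\gamma<1$ the majorization argument for Tyler's estimator with a
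spiked structure \cite{SBP}, whose inner step is probabilistic PCA \cite{TB}.

\section{Theory}\label{sec:theory}

We start with noiseless data. The inliers are the $n_1$ points of $\cX$ on $L_*$, and
$\cX_{out}$ consists of the other $n_0\ge1$ points. The first two assumptions are
those of \cite{LZ}.

\medskip\noindent
\textbf{Assumption 1:} The inliers, viewed in $L_*\cong\R^d$, have a TME solution
$\Sigma_{in,*}$. Its condition number is denoted by $\kappa_{in}$.

\medskip\noindent
\textbf{Assumption 2:} $\delta>\gamma$.

\medskip\noindent
\textbf{Definitions required for Assumption 3:}
As in \cite{YZL}, the initialization $\Sigma=\Sigma^{(0)}$ is described by
\[
 \kappa_1=\frac{\lambda_d(\Sigma_{11}-\Sigma_{12}\Sigma_{22}^{-1}\Sigma_{21})}
 {\|\Sigma_{22}\|},\qquad
 \kappa_2=\frac{\|\Sigma_{22}\|}{\lambda_D(\Sigma)} .
\]
For $\cT\subset\cX_{out}$, the trimmed alignment statistic and the stability statistic
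are
\[
 \cA_\cT=\frac p{n_0}\Big\|\sum_{x\in\cX_{out}\setminus\cT}
 \frac{xx^\top}{|P^\perp x|^2}\Big\|,\qquad
 \cS=\frac p{n_0}\,\bar\lambda\Big(\sum_{x\in\cX}\frac{xx^\top}{|x|^2}\Big).
\]
The set $\cT$ appears only in the analysis. STE runs on all the data.

\medskip\noindent
\textbf{Assumption 3:} For some $\cT\subset\cX_{out}$,
\begin{equation}\label{eq:A3}
 \frac{\kappa_{in}\,\cA_\cT^2}{\delta\,\kappa_1}+\frac{p\,|\cT|}{n_0}
 \le\frac1{10}\min\Big\{\delta-\gamma,\ \frac{\gamma\cS}{\kappa_2}\Big\}.
\end{equation}

\noindent
\textbf{Generic Theory:}

\begin{theorem}\label{thm:generic}
Under Assumptions 1--3, for every $k\ge1$,
\[
 \sin^2\angle(L^{(k)},L_*)\le\frac{\kappa_{in}}{\kappa_1}
 \Big(\frac{\delta+\gamma}{2\delta}\Big)^k,
 \qquad\text{and}\qquad
 \limsup_{k\to\infty}\big(\sin\angle(L^{(k)},L_*)\big)^{1/k}\le\frac\gamma\delta .
\]
If the empirical measure of the inliers is stable in $L_*$, then
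$\Sigma^{(k)}/\tr\Sigma^{(k)}$ converges to
$U_{L_*}\Sigma_{in,*}U_{L_*}^\top/\tr\Sigma_{in,*}$.
\end{theorem}

\noindent
\textbf{Comparison with the earlier condition:}
In our notation, \cite[Theorem~3.1]{LZ} requires
\begin{equation}\label{eq:old}
 \kappa_1\ge\frac{30\delta-2\gamma}{\delta-\gamma}\cdot
 \frac{\kappa_{in}\cA_\emptyset^2}{\delta}
 \Big(\frac1{\delta-\gamma}+\frac{\kappa_2(1+\kappa_{in})}{\gamma\cS}\Big).
\end{equation}
The condition in \cite{YZL} has the same form, with one more positive term. The first
factor in \eqref{eq:old} exceeds $30$, so \eqref{eq:old} implies \eqref{eq:A3} with
$\cT=\emptyset$. Even for this choice, \eqref{eq:A3} lowers the highest powers of
$\kappa_{in}$ and of $(\delta-\gamma)^{-1}$ from two to one.

The main gain comes from $\cT$. For Gaussian outliers and $p\le2$ we have
$\E\big[|x|^2/|P^\perp x|^2\big]=\infty$. Thus $\cA_\emptyset\to\infty$ almost surely,
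and every fixed initialization eventually violates \eqref{eq:old}. Condition
\eqref{eq:A3} needs no moment assumption.

\begin{corollary}\label{cor:basin}
Let the inliers be i.i.d.\ from a law on $L_*$ that gives no mass to its proper
subspaces. Let the outliers be i.i.d.\ from any law that gives no mass to $L_*$, and
let $\delta$ tend to a limit in $(\gamma,\infty)$. For every $K$ there is $K'$ such
that, almost surely for all large $N$, Assumptions 1--3 hold for every initialization
with $\kappa_2\le K$ and $\kappa_1\ge K'$.
\end{corollary}

For example, take $\Sigma^{(0)}=P_{\hat L}+\rho^2I$ with
$\sin\angle(\hat L,L_*)\le\rho$. Then $\kappa_1\ge1/(4\rho^2)$ and $\kappa_2\le2$
\cite[(9), (10)]{LZ}, so the admissible radius $\rho$ is independent of $N$.

\medskip\noindent
\textbf{Theory under a probabilistic model:}
We add noise and corruption to the generalized haystack model \cite{MZL,YZL}. First,
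$N$ points are drawn independently from
\[
 Q=\alpha Q_{in}+(1-\alpha)Q_{out},\qquad
 Q_{in}=\mathcal N(0,\Sigma^{(in)}+\sigma^2\Xi),\qquad \im(\Sigma^{(in)})=L_* .
\]
The DS-SNR is now $\delta=\alpha p/((1-\alpha)d)$. Next, an adversary who sees the
sample replaces at most $m$ points by arbitrary nonzero points. Finally, the adversary
moves each point $x$ by at most $\eps|x|$. The result is $\cX$. Any of $\sigma$,
$\eps$ and $m$ may be zero. For a fixed $K\ge2$ we assume:
\begin{itemize}
\item the eigenvalues of $\Xi$ and the nonzero eigenvalues of $\Sigma^{(in)}$ lie in
$[1/K,K]$;
\item under $Q_{out}$, the direction $x/|x|$ has a $K$-Lipschitz density $f$ with
respect to the uniform probability measure on the sphere;
\item $\gamma+1/K\le\delta\le K$.
\end{itemize}
Every nondegenerate Gaussian law is an admissible $Q_{out}$ for large enough $K$. The
outliers need not be symmetric or separated from the inliers. From now on $c$ and $C$
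denote positive constants that depend only on $D,d,\gamma,K$.

\begin{theorem}\label{thm:noise}
For all $1\le d<D$ there are $c,C$ with the following property. Let $1\le s\le cN$,
$m\le cN$ and $C(\sigma+\eps)\le\rho\le c$, with $\rho>0$. With probability at least
$1-2e^{-s}$, STE started from $\Sigma^{(0)}=P_{\hat L}+\rho^2I$ satisfies
\begin{equation}\label{eq:rate}
 \limsup_{k\to\infty}\ \sin\angle(L^{(k)},L_*)\le
 C\Big(\eps+\sigma^2+\sigma\sqrt{\frac sN}+\sigma\,\frac mN\Big)
\end{equation}
simultaneously for the following choices of $\hat L$:
\begin{itemize}
\item[(a)] every $d$-subspace with $\sin\angle(\hat L,L_*)\le\rho$;
\item[(b)] the subspace found by splitting the data into $\lfloor N/d\rfloor$
consecutive $d$-tuples and choosing, among their $d$-dimensional spans, one that
minimizes $\cE(W_0)$.
\end{itemize}
\end{theorem}

Choice (b) needs no prior estimate of $L_*$. Generating candidates from subsets is the
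idea of RANSAC \cite{FB}. It was proposed for STE in \cite{LZ}, where the success
probability and the selection of a candidate were left unanalyzed.

The term $\eps$ has the same order as the bound of \cite[Theorem~3.5]{LZ}. For the
random noise, that first-order bound is replaced by $\sigma^2+\sigma/\sqrt N$. The
theorem of \cite{LZ} has deterministic hypotheses and bounds the number of iterations,
so it is not a special case of Theorem~\ref{thm:noise}.

\medskip\noindent
\textbf{Optimality:}
All four terms in \eqref{eq:rate} are necessary.

\begin{theorem}\label{thm:lower}
Let $0<\alpha\le1$, $0\le\sigma\le1$, $0\le\eps\le1/2$ and $0\le m\le N$. For every
estimator $\hat L$ there are an adversary and a model, with $Q_{out}=\mathcal N(0,I)$,
$\Sigma^{(in)}=P_{L_*}$ and $I/2\preceq\Xi\preceq2I$, such that with probability at
least $3/8$,
\[
 \sin\angle(\hat L,L_*)\ge\frac1{16}
 \Big(\eps+\sigma^2+\frac\sigma{\sqrt N}+\sigma\,\frac mN\Big).
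\]
\end{theorem}

The value $\alpha=1$ is allowed here. Hence the random outliers cost STE only a
constant factor, compared with the best estimator for data that contain none.

\medskip\noindent
\textbf{Initialization by TME:}

\begin{theorem}\label{thm:tme}
Fix any $1\le d<D$, $\gamma$, $\Sigma^{(in)}$, $\Xi$ and
$Q_{out}=\mathcal N(0,\Gamma)$ with $\Gamma\succ0$. There is $\eta\in(\gamma,1)$ such
that each $\delta\in(\eta,1)$ admits $c'>0$ with the following property. If
$\sigma,\eps,m/N\le c'$ and $1\le s\le c'N$, then STE initialized by TME satisfies
\eqref{eq:rate} with probability at least $1-e^{-s}-o(1)$ as $N\to\infty$. In
particular, it recovers $L_*$ exactly when $\sigma=\eps=0$.
\end{theorem}

This covers the dimensions excluded in \cite[Theorem~2]{YZL}. Unlike the threshold
there, our $\eta$ may depend on $D$ and $d$.

\section{Conclusions}\label{sec:concl}
STE tolerates a fixed fraction of outliers arbitrarily close to the underlying
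subspace, so its recovery theory extends to hyperplanes. Under noise, its error has
the optimal dependence on $\sigma$, $\eps$, $m$ and $N$. We have not settled the
following: $\bullet$ the optimal dependence of \eqref{eq:rate} on $D$, $d$ and
$\delta-\gamma$; $\bullet$ the number of iterations needed to reach this accuracy;
$\bullet$ a version of Theorem~\ref{thm:noise} for the non-Gaussian data that arise
from point correspondences.

\begin{thebibliography}{99}\small
\bibitem{CGR} M.~Chen, C.~Gao and Z.~Ren. Robust covariance and scatter matrix
estimation under Huber's contamination model. \emph{Ann. Statist.} 46, 2018.
\bibitem{DPS} L.~D\"umbgen, M.~Pauly and T.~Schweizer. M-functionals of multivariate
scatter. \emph{Statistics Surveys} 9:32--105, 2015.
\bibitem{FB} M.~Fischler and R.~Bolles. Random sample consensus. \emph{Comm. ACM} 24,
1981.
\bibitem{HM} M.~Hardt and A.~Moitra. Algorithms and hardness for robust subspace
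recovery. \emph{COLT}, 2013.
\bibitem{KT} J.~Kent and D.~Tyler. Maximum likelihood estimation for the wrapped
Cauchy distribution. \emph{J. Appl. Statist.} 15, 1988.
\bibitem{LLMZ} G.~Lerman, K.~Li, T.~Maunu and T.~Zhang. Global convergence of
iteratively reweighted least squares for robust subspace recovery. arXiv:2506.20533.
\bibitem{LM} G.~Lerman and T.~Maunu. An overview of robust subspace recovery.
\emph{Proc. IEEE} 106, 2018.
\bibitem{LZ} G.~Lerman and T.~Zhang. Theoretical guarantees for the
subspace-constrained Tyler's estimator. arXiv:2403.18658, revised version.
\bibitem{LZ26} G.~Lerman and T.~Zhang. The sharp phase transition of Tyler's
M-estimator for robust subspace recovery. arXiv:2606.06782.
\bibitem{MZL} T.~Maunu, T.~Zhang and G.~Lerman. A well-tempered landscape for
non-convex robust subspace recovery. \emph{JMLR} 20, 2019.
\bibitem{SBP} Y.~Sun, P.~Babu and D.~Palomar. Robust estimation of structured
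covariance matrix for heavy-tailed elliptical distributions. \emph{IEEE Trans. Signal
Process.} 64, 2016.
\bibitem{TB} M.~Tipping and C.~Bishop. Probabilistic principal component analysis.
\emph{J. Roy. Statist. Soc. B} 61, 1999.
\bibitem{Tyler} D.~Tyler. A distribution-free M-estimator of multivariate scatter.
\emph{Ann. Statist.} 15:234--251, 1987.
\bibitem{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University
Press, 2018.
\bibitem{YZL} F.~Yu, T.~Zhang and G.~Lerman. A subspace-constrained Tyler's estimator
and its applications to structure from motion. \emph{CVPR}, 2024. arXiv:2404.11590.
\bibitem{Zhang} T.~Zhang. Robust subspace recovery by Tyler's M-estimator.
\emph{Inf. Inference} 5, 2016.
\end{thebibliography}

\appendix
\begin{center}\Large Supplementary Material\end{center}

\section{Proofs for the Generic Theory}

We track the Schur-complement ratio introduced in \cite{YZL,LZ}. The new ingredient is
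a perturbation bound in terms of $Z_{21}Z_{11}^{-1}Z_{12}$. Each outlier makes a
bounded contribution to this matrix, however close it is to $L_*$.

\subsection{A Perturbation Bound}

\begin{lemma}\label{lem:block}
Let $Z\succeq0$ satisfy $\beta=\gamma\bar\lambda(Z)>0$ and $Z_{11}\succeq yI$, where
$y\ge8\|Z_{22}\|$. Put $e=\|Z_{21}Z_{11}^{-1}Z_{12}\|$, and let $\Sigma'$ and $L'$ be
obtained from $Z$ by \eqref{eq:update}. Then
\[
 \sin^2\angle(L',L_*)\le 2e/y,\qquad \|\Sigma'_{22}\|\le1+2e/\beta,
\]
and $F\preceq(\beta+2e)\Sigma'$ whenever $0\preceq F\preceq Z$ and $\im(F)\subset L_*$.
\end{lemma}

\begin{proof}
Decompose $Z$ as in \eqref{eq:Z}. By the Courant--Fischer theorem, $\Lambda\succeq yI$
and $\|\Theta\|\le\|Z_{22}\|\le y/8$. Let $U_1,U_2,V_1,V_2$ be the row blocks of $U$
and $V$, and put $X=Z_{11}^{1/2}V_1$ and $Y=U_2\Lambda^{1/2}$. The first block row of
$ZV=V\Theta$ and the second block row of $ZU=U\Lambda$ give
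\[
 X=Z_{11}^{-1}X\Theta-Z_{11}^{-1/2}Z_{12}V_2,\qquad
 Y=Z_{21}U_1\Lambda^{-1/2}+Z_{22}Y\Lambda^{-1}.
\]
The first identity yields $\|X\|\le\|X\|/8+\sqrt e$. For the second, use
$\|Z^{1/2}U\Lambda^{-1/2}\|=1$ to obtain
\[
 \|Z_{21}U_1\Lambda^{-1/2}\|\le\sqrt e\,\|Z^{1/2}(I-P^\perp)U\Lambda^{-1/2}\|
 \le\sqrt e\,\big(1+\|Z_{22}\|^{1/2}\|Y\|/y\big).
\]
Since $e\le\|Z_{22}\|$, we get $\|Y\|\le\sqrt e+\|Y\|/4$. Hence $\|X\|^2\le2e$ and
$\|Y\|^2\le2e$. The first two claims follow from $\sin\angle(L',L_*)=\|V_1\|$ and
$\Sigma'_{22}=YY^\top/\beta+V_2V_2^\top$. The last follows from
\[
 \|F^{1/2}\Sigma'^{-1}F^{1/2}\|\le
 \beta\|\Lambda^{-1/2}U^\top FU\Lambda^{-1/2}\|+\|V_1^\top F_{11}V_1\|
 \le\beta+\|X\|^2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:generic}}
Let $H=U_{L_*}\Sigma_{in,*}U_{L_*}^\top$, scaled so that
$P\preceq H\preceq\kappa_{in}P$. Put $\cA=\cA_\cT$, $\tau=p|\cT|/n_0$, and
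\[
 a_k=\|H^{1/2}W_kH^{1/2}\|^{-1}=\max\{a:\Sigma^{(k)}\succeq aH\},\qquad
 b_k=\|\Sigma^{(k)}_{22}\|\ge1,\qquad
 \zeta_k=\frac{\cA^2b_k}{\delta a_k}+\tau .
\]
Let $\bar\zeta$ be the right side of \eqref{eq:A3}. The block $(W_0)_{11}$ is the
inverse of the Schur complement in $\kappa_1$. Therefore
$a_0/b_0\ge\kappa_1/\kappa_{in}$ and $\zeta_0\le\bar\zeta$. Also $b_0=\kappa_2$.

\medskip\noindent\textbf{Step 1: One iteration.}
We drop the index $k$. Multiply $Z$ in \eqref{eq:Z} by $p/n_0$ and write
$Z=F+G'+G''$, where the terms come from the inliers, from $\cX_{out}\setminus\cT$ and
from $\cT$. For $x\in L_*$ we have $x^\top Wx\le x^\top H^+x/a$, with $H^+$ the
pseudoinverse. The TME equation then gives $F\succeq\delta aH$. For every $x$ we have
$|P^\perp x|^2/b\le x^\top Wx\le|x|^2$. Together with
$\bar\lambda(Z)\le\tr(Z_{22})/p$, this gives
\[
 \|G'\|\le b\cA,\qquad\|G''_{22}\|\le b\tau,\qquad\gamma\cS\le\beta\le\gamma b.
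\]
Since $G''\succeq0$, we have
$2u^\top G''_{12}v-u^\top G''_{11}u\le v^\top G''_{22}v$. Thus, for a unit vector $v$,
\[
 v^\top Z_{21}Z_{11}^{-1}Z_{12}v=\max_u\big(2u^\top Z_{12}v-u^\top Z_{11}u\big)
 \le\max_u\big(2b\cA|u|-\delta a|u|^2\big)+b\tau .
\]
That is,
\begin{equation}\label{eq:e}
 e\le\frac{b^2\cA^2}{\delta a}+b\tau=b\zeta .
\end{equation}

\noindent\textbf{Step 2: Induction.}
Suppose that $\zeta_k\le\bar\zeta$ and $b_k\le2\kappa_2$. Taking traces of the
$(2,2)$ blocks shows that $\cS\le1$ and $\cA\ge1-\tau$. Hence
$\tau\le\bar\zeta\le1/10$ and $\cA\ge9/10$, and so
\[
 \delta a\ge10b\cA^2\ge8b(\cA+\tau)\ge8\|Z_{22}\|.
\]
Lemma~\ref{lem:block} applies with $y=\delta a$. It gives
\begin{equation}\label{eq:ab}
 a_{k+1}\ge\frac{\delta a}{\beta+2e},\qquad b_{k+1}\le\frac{\beta+2e}\beta .
\end{equation}
Now $e/\beta\le2\kappa_2\bar\zeta/(\gamma\cS)\le1/5$. Therefore
$b_{k+1}\le7/5\le2\kappa_2$, and
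\[
 \frac{(\beta+2e)^2}\beta\le\beta+5e\le b(\gamma+5\bar\zeta)
 \le b\,\frac{\delta+\gamma}2,
 \qquad\text{so}\qquad
 \frac{a_{k+1}}{b_{k+1}}\ge\frac{2\delta}{\delta+\gamma}\cdot\frac{a_k}{b_k}.
\]
In particular $\zeta_{k+1}\le\zeta_k$, which closes the induction. By
\eqref{eq:angle}, $\sin^2\angle(L^{(k)},L_*)\le1/a_k\le b_k/a_k$. This proves the
first bound.

\medskip\noindent\textbf{Step 3: The asymptotic factor.}
Here implied constants may depend on the data and on $\Sigma^{(0)}$. Step 1 is also
valid with $\cT=\emptyset$. Since $b_k$ is bounded, it shows that $Z_k-F_k=O(1)$ and,
by \eqref{eq:e}, that $e_k=O(1/a_k)$. Moreover
\[
 \beta_k\le\frac\gamma{n_0}\sum_{x\in\cX_{out}}
 \frac{|P^\perp x|^2}{\dist(x,L^{(k)})^2}\longrightarrow\gamma .
\]
So \eqref{eq:ab} gives $\liminf a_{k+1}/a_k\ge\delta/\gamma$, while
Lemma~\ref{lem:block} gives $\sin\angle(L^{(k+1)},L_*)=O(1/a_k)$. This proves the
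second bound.

\medskip\noindent\textbf{Step 4: The matrix limit.}
Let $S_k=((W_k)_{11})^{-1}$, and let $T$ be the fixed-point map of \S\ref{sec:tme} for
the inliers. Then $(F_k)_{11}=\delta T(S_k)\succeq\delta a_kI$. By \eqref{eq:update},
$\beta_k\Sigma^{(k+1)}=F_k+O(1)$. This, the inequality
$S_{k+1}\preceq\Sigma^{(k+1)}_{11}$ and Lemma~\ref{lem:block} give
\[
 \frac{\delta T(S_k)}{\beta_k+2e_k}\preceq S_{k+1}\preceq
 \big(1+O(1/a_k)\big)\frac{\delta T(S_k)}{\beta_k}.
\]
Let $d_H(A,B)$ be the logarithm of the condition number of $A^{-1/2}BA^{-1/2}$, which
is Hilbert's projective metric. As $\beta_k\ge\gamma\cS$, we have
$d_H(S_{k+1},T(S_k))=O(1/a_k)$, and these errors are summable. The map $T$ is
homogeneous and order preserving, so it does not increase $d_H$. For $k>j$,
\[
 d_H(S_k,\Sigma_{in,*})\le d_H\big(T^{k-j}(S_j),\Sigma_{in,*}\big)
 +\sum_{i\ge j}O(1/a_i).
\]
For stable inliers the first term tends to zero as $k\to\infty$. Letting $j\to\infty$
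afterwards gives $d_H(S_k,\Sigma_{in,*})\to0$. The last claim now follows from
$\beta_k\Sigma^{(k+1)}=F_k+O(1)$ and $\tr F_k\to\infty$.\qed

\subsection{Proof of Corollary~\ref{cor:basin}}
The inlier law is stable in $L_*$. So, almost surely, Assumption 1 eventually holds
and $\kappa_{in}$ has a finite limit. The statistic $\cS$ has a positive limit, because
the mean of $xx^\top/|x|^2$ under the limiting mixture has rank greater than $d$. Let
$\cT$ consist of the outliers with $|P^\perp x|<t|x|$. Then $\cA_\cT\le p/t^2$, and the
limit of $|\cT|/n_0$ tends to zero with $t$. Choose $t$ small and then $K'$ large.\qed

\section{Proofs for the Probabilistic Model}

\subsection{Proof of Lemma~\ref{lem:descent}}
For $W\in\cW$ let $Z=N^{-1}\sum_x xx^\top/(x^\top Wx)$, so that $\tr(WZ)=1$. For
$A\in\cW$ put
\[
 q_W(A)=\log\tr(AZ)-D_\gamma^{-1}\log\det A.
\]
Jensen's inequality gives $\cE(A)-\cE(W)\le q_W(A)-q_W(W)$. Let
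$\mu_1\le\dots\le\mu_d$ be the $d$ smallest eigenvalues of $A$, and let
$\beta=\gamma\bar\lambda(Z)$. Von Neumann's trace inequality and the weighted
arithmetic--geometric mean inequality yield
\[
 \tr(AZ)\ge\sum_{i\le d}\mu_i\lambda_i(Z)+\frac p\gamma\,\beta
 \ge D_\gamma\Big(\beta^{p/\gamma}\det A\prod_{i\le d}\lambda_i(Z)\Big)^{1/D_\gamma}.
\]
Both are equalities when $A$ is the STE update of $W$. The update thus minimizes $q_W$
over $\cW$, and
\[
 \cE(W_{k+1})-\cE(W_k)\le q_{W_k}(A)-q_{W_k}(W_k)\qquad\text{for all }A\in\cW .
\]
The choice $A=W_k$ proves monotonicity.

If a subsequence converges to $W\succ0$, then $\cE(W_k)$ converges. Passing to the
limit above shows that $W$ minimizes $q_W$. Stationarity under orthogonal conjugation
gives $WZ=ZW$, so $Z$ preserves $L=\im(I-W)$. The restriction of $W$ to $L$ has
eigenvalues in $(0,\gamma]$ and can be perturbed freely within $\cW$. This gives
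$Z|_L=(W|_L)^{-1}/D_\gamma$. Finally, $J(W)=W^{1/2}ZW^{1/2}$.\qed

\subsection{Low Energy Implies Accuracy}
Let $\cX'$ be the dataset after the replacements and before the points are moved, and
let $Q'$ be its empirical measure. The cones $\{x:x^\top Ax>0\}$ are halfspaces in the
variable $xx^\top$, so they have VC dimension at most $D(D+1)/2$. For a class of VC
dimension $v$, the expected uniform deviation of empirical frequencies is
$O(\sqrt{v/N})$ \cite[Theorem~8.3.23]{Ver}. By the bounded differences inequality,
with probability at least $1-e^{-s}$,
\begin{equation}\label{eq:disc}
 \sup_A\big|Q'(x^\top Ax>0)-Q(x^\top Ax>0)\big|\le\Delta:=C\sqrt{s/N}+m/N .
\end{equation}
The next statement is deterministic. We write $\E_{in}$ and $\E_{out}$ for expectation
under $Q_{in}$ and $Q_{out}$. Note that $\delta>\gamma$ is equivalent to
$\alpha>d/D_\gamma$. Our assumptions therefore give $d/D_\gamma+c\le\alpha\le1-c$.

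\begin{proposition}\label{prop:energy}
There are $c,C,C_0$, depending only on $D,d,\gamma,K$, with the following property.
Assume \eqref{eq:disc}, $\sigma\le1$ and $\eps,\Delta\le c$. If some iterate
$W_j\in\cW$ has $\cE(W_j)\le-C_0$, then
\[
 \limsup_{k\to\infty}\sin\angle(L^{(k)},L_*)\le C(\eps+\sigma^2+\sigma\Delta).
\]
\end{proposition}

\begin{proof}
If $\cX$ lay in a $d$-subspace $L$, then $Q'$ would be supported on
$\{\dist(x,L)\le\eps|x|\}$. As $f$ is bounded, this cone has $Q$-measure at most
$\alpha+C\eps<1-\Delta$, contrary to \eqref{eq:disc}. So STE is well defined.

We attach to $W$ the scale
\[
 r(W)=\big(\|W_{11}\|+\sigma^2\big)^{1/2}\le\sqrt2 .
\]
Let $M$ be a large constant. Both $M$ and $C_0$ are fixed in Step 6, and the other
constants in Steps 1--6 do not depend on them.

\medskip\noindent\textbf{Step 1: A lower bound on the energy.}
Let $W\in\cW$ and $r=r(W)$. Under $Q_{in}$, the covariance of $W^{1/2}x$ has norm at
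least $r^2/(2K)$. Hence $x^\top Wx\ge r^2g^2/(2K)$ for a standard normal variable $g$,
and
\[
 Q_{in}\big(x^\top Wx\le t^2r^2|x|^2\big)\le\Pr(g^2\le2Kt)+Q_{in}(|x|^2>1/t).
\]
For the outliers, $x^\top Wx\ge(v^\top x)^2$ for some unit vector $v$, and $f$ is
bounded. So for a small constant $t>0$ we have
$Q(x^\top Wx\le t^2r^2|x|^2)\le1/(4D_\gamma)$ for all $W\in\cW$. Moving a point changes
$|W^{1/2}x|$ by at most $\eps|x|$. Taking $M\ge2/t$ and using \eqref{eq:disc}, we find
$c_1\in(0,1/2]$ such that, whenever $r>M\eps$,
\begin{equation}\label{eq:small}
 x^\top Wx\ge c_1r^2|x|^2\quad\text{for all but at most }N/(2D_\gamma)
 \text{ points of }\cX .
\end{equation}
The exceptional points satisfy $x^\top Wx\ge\lambda_D(W)|x|^2$, and
$\det W\le\lambda_D(W)$. Therefore, whenever $r>M\eps$,
\begin{equation}\label{eq:coercive}
 \cE(W)\ge\log(c_1r^2)+\frac1{2D_\gamma}\log\frac1{\lambda_D(W)} .
\end{equation}

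\noindent\textbf{Step 2: Passing to a limit point.}
Let $\theta$ be the limit superior in the statement. Choose a subsequence along which
$(W_k,L^{(k)})\to(W,L)$ with $\sin\angle(L,L_*)=\theta$, and put $r=r(W)$. By
\eqref{eq:angle}, $\theta^2+\sigma^2\le r^2$. If $r\le M\eps$, then $\theta\le M\eps$
and we are done. So assume $r>M\eps$.

By Lemma~\ref{lem:descent}, $\cE(W_k)\le-C_0$ for $k\ge j$. Applying
\eqref{eq:coercive} along the subsequence gives $W\succ0$ and $r^2\le e^{-C_0}/c_1$.
We may thus assume $\theta\le1/2$. Lemma~\ref{lem:descent} also gives
\begin{equation}\label{eq:stat}
 J(W)P_L=P_L/D_\gamma .
\end{equation}

\noindent\textbf{Step 3: Rescaling.}
Let $v\in L$ be a unit eigenvector for $\lambda_D(W)$. By \eqref{eq:stat} and
\eqref{eq:small},
\[
 \frac1{D_\gamma}=\frac1N\sum_{x\in\cX}\frac{\lambda_D(W)(v^\top x)^2}{x^\top Wx}
 \le\frac1{2D_\gamma}+\frac{\lambda_D(W)}{c_1r^2}.
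\]
So $\lambda_D(W)\ge c_2r^2$, with $c_2=c_1/(2D_\gamma)$. By the Courant--Fischer
theorem, the $d$ smallest eigenvalues of $W$ are at most $\|W_{11}\|\le r^2$. In the
coordinates $y=U_L^\top x$ and $z=U_{L^\perp}^\top x/r$ we therefore have
\[
 x^\top Wx=r^2\big(y^\top\Omega y+|z|^2\big),\qquad c_2I\preceq\Omega\preceq I .
\]
Put $h=(y^\top\Omega y+|z|^2)^{-1}$. The unit vector $u=W^{1/2}x/|W^{1/2}x|$ has
coordinates $\sqrt h\,(\Omega^{1/2}y,z)$, and $J(W)$ is the average of $uu^\top$ over
$\cX$.

For a unit vector $v$, each set $\{(v^\top u)^2>t\}$ is a cone of the kind in
\eqref{eq:disc}. Integrating over $0\le t\le1$ gives
$\|\E_{Q'}uu^\top-\E_Quu^\top\|\le\Delta$. Moving a point changes $u$ by at most
$2\eps/\lambda_D(W)^{1/2}$. Hence
\[
 \|J(W)-\E_Quu^\top\|\le\Delta':=\Delta+C\eps/r .
\]
The two blocks of \eqref{eq:stat} now imply
\begin{equation}\label{eq:two}
 \big\|\E_Q[hzy^\top]\big\|\le C\Delta',\qquad
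 \E_Q[h\,y^\top\Omega y]\le d/D_\gamma+d\Delta'.
\end{equation}

\noindent\textbf{Step 4: The outliers.}
The function $\psi(x)=hzy^\top$ depends only on $x/|x|$. It changes sign under the
reflection $R=P_L-P_{L^\perp}$. On the unit sphere, $\|\psi(x)\|\le1/|z|$ and
$|x-Rx|=2r|z|$. Integrating with respect to the uniform measure,
\begin{equation}\label{eq:out}
 \|\E_{out}\psi\|=\tfrac12\Big\|\int\psi(x)\big(f(x)-f(Rx)\big)\,dx\Big\|\le Kr .
\end{equation}

\noindent\textbf{Step 5: The inliers.}
Under $Q_{in}$ the pair $(y,z)$ is centered Gaussian, with
\[
 \frac I{2K}\preceq\Cov(y)\preceq2KI,\qquad
 \|\Cov(z)\|\le K\,\frac{\theta^2+\sigma^2}{r^2}\le K .
\]
Write $z=By+\xi$, where $B=\Cov(z,y)\Cov(y)^{-1}$ and $\xi$ is independent of $y$. Then
$\|B\|\le C$. Since $\|U_{L^\perp}^\top U_{L_*}\|=\theta$ and the singular values of
$U_{L_*}^\top U_L$ are at least $1/2$, we have
$\|U_{L^\perp}^\top\Sigma^{(in)}U_L\|\ge\theta/(2K)$. Thus
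$r\|\Cov(z,y)\|\ge\theta/(2K)-K\sigma^2$, which gives
\begin{equation}\label{eq:B}
 \theta\le C\big(r\|B\|+\sigma^2\big).
\end{equation}

Choose the basis of $L^\perp$ so that the coordinates of $\xi$ are independent, with
variances $v_i\le K$. Condition on $y$ and put $\mu=By$. The weight $h$ is even in
$z_i$. Given $|z_i|$, the odds that $z_i>0$ are $\exp(2\mu_i|z_i|/v_i)$. Therefore
\[
 \E_{in}[h\mu_iz_i\mid y]=
 \E_{in}\big[h\,|\mu_iz_i|\tanh(|\mu_iz_i|/v_i)\ \big|\ y\big]\ge0,
\]
where the hyperbolic tangent is read as $1$ if $v_i=0$.

Suppose that $|y|\le1$ and $\mu_i\ne0$. Consider the event that
$\operatorname{sign}(\mu_i)\xi_i\ge\sqrt{v_i}$ and $|\xi_l|\le2\sqrt{v_l}$ for all
$l$. It has probability at least $c$. On it, $h\ge c$ and
$|z_i|\ge|\mu_i|+\sqrt{v_i}$. Since $\tanh t\ge\tanh(1)\min\{1,t\}$ for $t\ge0$, the
integrand on the right is then at least $c\mu_i^2$. Summing over $i$ and integrating
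over $y$,
\[
 \tr\big(B^\top\E_{in}\psi\big)=\E_{in}[h\,z^\top By]
 \ge c\,\E_{in}\big[|By|^2\mathbf 1_{\{|y|\le1\}}\big]\ge c\|B\|_F^2 .
\]
Hence $\|B\|\le C\|\E_{in}\psi\|$. By \eqref{eq:two} and \eqref{eq:out}, this is at
most $C(\Delta'+r)$. Inserting it in \eqref{eq:B} and using $\sigma\le r$, we obtain
\begin{equation}\label{eq:theta}
 \theta\le C\big(r^2+r\Delta+\eps\big).
\end{equation}

\noindent\textbf{Step 6: The scale is of order $\sigma$.}
The second inequality in \eqref{eq:two} gives
\[
 \alpha\,\E_{in}[h|z|^2]\ge\alpha-d/D_\gamma-d\Delta'.
\]
Since $\Delta'\le\Delta+C/M$, the right side is at least a positive constant when
$\Delta$ is small and $M$ is large. On the other hand, for every $t>0$,
\[
 \E_{in}[h|z|^2]\le Q_{in}(|y|\le t)+\frac{\E_{in}|z|^2}{c_2t^2}
 \le Ct+\frac{C(\theta^2+\sigma^2)}{t^2r^2}.
\]
Taking $t$ to be a small constant gives $r\le C(\theta+\sigma)$. With
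\eqref{eq:theta}, this becomes
\[
 r\le C\sigma+Cr\,(r+\Delta+1/M).
\]
Recall that $r^2\le e^{-C_0}/c_1$. Fix $M$ and $C_0$ so large, and the bound on
$\Delta$ so small, that the last term is at most $r/2$. Then $r\le2C\sigma$, and
\eqref{eq:theta} gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:noise}}
We work on the event \eqref{eq:disc}. Fix $\alpha'$ halfway between $d/D_\gamma$ and
the smallest admissible $\alpha$. The probability $Q_{in}(|P^\perp x|\le\rho|x|/4)$
tends to one, uniformly over the models, as $\sigma/\rho\to0$. Hence, if
$C(\sigma+\eps)\le\rho\le1/3$ and $\Delta\le c$, at least $\alpha'N$ points of $\cX$
satisfy $|P^\perp x|\le\rho|x|$.

Let $W\in\cW$ have $\|W_{11}\|\le2\rho^2$. These points then satisfy
$|W^{1/2}x|\le3\rho|x|$. All other logarithms in the sum defining $\cE$ are
nonpositive, so
\begin{equation}\label{eq:init}
 \cE(W)\le\alpha'\log(9\rho^2)-\frac d{D_\gamma}\log\lambda_D(W).
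\end{equation}

In case (a), $W_0=P_{\hat L^\perp}+\frac{\rho^2}{1+\rho^2}P_{\hat L}$. It lies in
$\cW$ and satisfies $\|(W_0)_{11}\|\le2\rho^2$ and $\lambda_D(W_0)\ge\rho^2/2$. Since
$\alpha'>d/D_\gamma$, the right side of \eqref{eq:init} is at most $-C_0$ for
$\rho\le c$. Proposition~\ref{prop:energy} gives \eqref{eq:rate}.

For (b), write each inlier as $w+\sigma\xi$ with independent
$w\sim\mathcal N(0,\Sigma^{(in)})$ and $\xi\sim\mathcal N(0,\Xi)$. Call a tuple of the
original sample good if it consists of inliers, the matrix $[w_1,\dots,w_d]$ has
singular values in $[1,2]$, and all $|\xi_i|\le1$. The tuples are independent, and
each is good with probability bounded below by a positive constant. If the constant in
$m,s\le cN$ is small enough, Hoeffding's inequality shows that more than $m$ tuples are
good with probability at least $1-e^{-s}$. One of them contains no replaced point.
After its points are moved, its span $\hat L$ has dimension $d$ and satisfies
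$\sin\angle(\hat L,L_*)\le C(\sigma+\eps)\le\rho$. Its energy is at most $-C_0$ by
case (a). The same is then true of the selected span, and
Proposition~\ref{prop:energy} applies.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}
We use Le Cam's two-point method. The treatment of $m$ is the usual one for
contamination; compare \cite{CGR}. Let $L_0$ be spanned by the first $d$ coordinate
vectors. Let $L_\phi$ be its rotation by $\phi$ in the plane of the first and last
coordinates, and let $Q_\phi$ be the model with $\Sigma^{(in)}=P_{L_\phi}$ and $\Xi=I$.

Let $t$ be the largest of the four terms. We may assume $t>0$. It suffices to give two
scenarios, with underlying subspaces $L_0$ and $L_\phi$ where $\sin\phi=t/2$, whose
observed data are within total variation distance $1/4$. In one of them any estimator
has error at least $t/4$ with probability at least $3/8$.

If $t=\eps$, the adversary rotates a sample of $Q_0$ into a sample of $Q_\phi$. This
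moves each $x$ by at most $\phi|x|\le\eps|x|$.

If $t=\sigma^2$, take $\Xi=I+(P_{L_0}-P_{L_\phi})/\sigma^2$. Its eigenvalues lie in
$[1/2,3/2]$, and $P_{L_\phi}+\sigma^2\Xi=P_{L_0}+\sigma^2I$. The two models coincide.

For the other two terms, convexity and the formula for Gaussians give
\[
 \mathrm{KL}(Q_0\,\|\,Q_\phi)\le\frac{\sin^2\phi}{2\sigma^2(1+\sigma^2)}
 \le\frac{t^2}{8\sigma^2}.
\]
If $t=\sigma/\sqrt N$, Pinsker's inequality bounds the total variation distance between
the two samples by $1/4$. If $t=\sigma m/N$, it bounds the distance between $Q_0$ and
$Q_\phi$ by $m/(4N)$. The samples can then be coupled so that the expected number of
different points is at most $m/4$. With probability at least $3/4$ the adversary can
turn one into the other.\qed

\subsection{Proof of Theorem~\ref{thm:tme}}
Choose $K$ so that the model is admissible for all $\delta\in[(1+\gamma)/2,1]$. In this
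proof the constants may depend on the fixed covariances, but not on $\delta$.

We first study $Q$ with $\sigma=0$. For $\delta<1$ we have $\alpha<d/D$, so $Q$ is
stable. Apply $\Gamma^{-1/2}$, which makes the outliers standard Gaussian, and split
coordinates along $\Gamma^{-1/2}L_*$ and its orthogonal complement. The law is
invariant under orthogonal maps of the complement. By uniqueness, its TME solution can
be scaled to $\Sigma=\diag(M,I_p)$.

Put $u=\Sigma^{-1/2}x/|\Sigma^{-1/2}x|=(u_1,u_2)$. The TME equation reads
$\E_Quu^\top=I/D$. In particular
\[
 (1-\alpha)\,\E_{out}|u_2|^2=p/D .
\]
As $\delta\uparrow1$ we have $1-\alpha\to p/D$, so $\E_{out}|u_1|^2\to0$. This forces
$\lambda_d(M)\to\infty$, and it gives $\E_{in}u_1u_1^\top\to I_d/d$. Let $v$ and $v'$
be top and bottom unit eigenvectors of $M$. For an inlier $x$,
\[
 (v^\top u_1)^2\le\min\Big\{1,\ \frac{\lambda_d(M)}{\lambda_1(M)}\cdot
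 \frac{|x|^2}{(v'^\top x)^2}\Big\}.
\]
The mean of the left side tends to $1/d$, so $\lambda_1(M)/\lambda_d(M)$ stays bounded.

In the original coordinates the TME solution is therefore $\Gamma+Y$, where $Y\succeq0$,
$\im(Y)=L_*$, $y:=\lambda_d(Y)\to\infty$ and $\|Y\|\le Cy$. The top $d$ eigenvalues of
$\Gamma+Y$ lie in $[y,Cy]$, and the others lie in $[c,C]$. If $V$ holds the bottom $p$
eigenvectors, then $y\|PV\|^2\le\|V^\top(\Gamma+Y)V\|\le C$. So \eqref{eq:update},
applied to $Z=\Gamma+Y$, produces a matrix whose inverse $W$ satisfies
\begin{equation}\label{eq:tmeW}
 \|W_{11}\|<C_1/y,\qquad\lambda_D(W)>c_3/y
\end{equation}
for constants $C_1,c_3>0$. Put $\rho^2=C_1/y$. Choose $\eta\in((1+\gamma)/2,1)$ so
that, for $\delta\in(\eta,1)$, the two groups of eigenvalues are separated,
$\rho\le1/3$, and
\[
 \alpha'\log(9\rho^2)-\frac d{D_\gamma}\log(c_3/y)\le-C_0 .
\]

Now fix such a $\delta$. If $\sigma$, $\eps$ and $m/N$ are small enough, the empirical
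measure of $\cX$ lies in a prescribed weak neighborhood of the noiseless law with
probability $1-o(1)$. By \S\ref{sec:tme}, its TME solution then exists and, suitably
scaled, is as close to $\Gamma+Y$ as we wish. When $\Sigma^{(0)}$ is this solution, the
first matrix $Z$ is proportional to $\Sigma^{(0)}$. The update \eqref{eq:update} is
continuous at $\Gamma+Y$, so $W_1$ satisfies \eqref{eq:tmeW}. Decrease $c'$ so that
\eqref{eq:init} and Proposition~\ref{prop:energy} apply on the event \eqref{eq:disc}.
Then $\cE(W_1)\le-C_0$, and \eqref{eq:rate} follows.\qed

\end{document}
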